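# No Decidable Substitution-Closed Extension of ∃□+□∃ Within First-Order Modal Logic Has Craig Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

The bundled fragments of first-order modal logic (FOML) admit a quantifier only next to a modality. Over increasing domain models, $\exists\Box+\Box\exists$ is the one combination of the four basic bundles that is decidable and lacks the finite model property (Liu et al. 2023; Joshi and Padmanabha 2025).

We show that this decidability cannot be kept together with Craig interpolation: every substitution-closed fragment of equality-free FOML that contains $\exists\Box+\Box\exists$ and has Craig interpolation is undecidable. A single valid implication is responsible. It has infinitely many inequivalent interpolants, and each of them lets the fragment encode the tiling problem. In contrast, each of the two bundles alone has a decidable extension with Craig interpolation. The whole fragment has an extension with the weaker $\Delta$-interpolation property, and satisfiability is decidable for inputs promised to lie in that extension.

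## 1 Introduction

First-order modal logic (FOML) combines quantifiers with the modalities $\Box$ and $\Diamond$. It can distinguish *"the agent knows that some key opens the door"*, written $\Box\exists x\,\mathtt{opens}(x)$, from *"the agent knows of a key that opens the door"*, written $\exists x\Box\,\mathtt{opens}(x)$. This expressiveness is costly. Satisfiability is undecidable with unary predicates alone (Kripke 1962), and also with two variables (Kontchakov, Kurucz, and Zakharyaschev 2005).

Two kinds of restriction are known to help. Monodic fragments allow at most one free variable under a modality (Wolter and Zakharyaschev 2001). Bundled fragments allow quantifiers only in the combinations $\forall\Box$, $\exists\Box$, $\Box\forall$ and $\Box\exists$ (Wang 2017; Padmanabha, Ramanujam, and Wang 2018). Over increasing domain models, Liu et al. (2023) showed that every set of bundles gives either an undecidable fragment or one with the finite model property, except for $\exists\Box+\Box\exists$. Joshi and Padmanabha (2025) placed this exception on the decidable side.

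We ask whether their theorem extends to a logic with *Craig interpolation*. This property says that every entailment passes through a formula in the vocabulary shared by its two sides. FOML has it over increasing domains (Gabbay 1972). Over constant domains it fails (Fine 1979), and there it has been studied both by enlarging the language (Areces, Blackburn, and Marx 2003) and by deciding whether a given entailment has an interpolant (Kurucz, Wolter, and Zakharyaschev 2023).

The closest earlier work is by ten Cate and Comer (2024), on fragments of first-order logic. Under suitable closure assumptions, they prove that the guarded fragment has a decidable extension with interpolation, while the two-variable and fluted fragments have none. Their method uses entailments whose interpolant is unique, so that every extension with interpolation must express one particular formula. Indeed, for the guarded and two-variable fragments, closing under such interpolants ($\Delta$-interpolation) already yields Craig interpolation (ten Cate and Comer 2025).

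| Fragment | Property required | Decidable extension? |
|---|---|---|
| $\exists\Box$, and even $\forall\Box+\exists\Box$ | Craig interpolation | Yes (Theorem 15) |
| $\Box\exists$ | Craig interpolation | Yes (Theorem 15) |
| $\exists\Box+\Box\exists$ | $\Delta$-interpolation | Yes (Theorem 17) |
| $\exists\Box+\Box\exists$ | Craig interpolation | **No** (Corollary 14) |

*Figure 1: Results over increasing domain models. Extensions are substitution-closed sets of equality-free FOML formulas. A decision procedure has to work only on members of the extension.*

**Our contribution.** We give two one-variable $\Box\exists$ sentences $\varphi$ and $\psi$ with $\varphi\models\neg\psi$. For *every* FOML interpolant $\theta$ of this entailment, we reduce the tiling problem to the satisfiability of sentences made from one substitution instance of $\theta$ and formulas of $\exists\Box+\Box\exists$. This gives the last row of Figure 1. The other rows show that both bundles are needed, and that closing under $\Delta$-interpolation does not force undecidability.

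We must therefore work with an interpolant about which little is known. Roughly, $\theta$ holds when a certain graph is bipartite and fails when it contains a triangle. Between these cases it may behave arbitrarily. By compactness, it must tolerate all graphs without short odd cycles. A minimality argument then finds one cycle at which its tolerance ends, and we use that cycle to keep the tiles of a grid consistent.

**Organization of the paper.** Section 2 fixes the definitions. Section 3 presents the implication, and Section 4 the reduction. Sections 5 and 6 prove the two directions of its correctness. Section 7 contains the positive results, and Section 8 lists open questions.

## 2 Preliminary

**Definition 1 (FOML syntax).** Fix countably many predicates of each arity $n\ge0$. Formulas are given by
$$\alpha::=\top\mid P(x_1,\ldots,x_n)\mid\neg\alpha\mid\alpha\land\alpha\mid\exists x\,\alpha\mid\Box\alpha .$$

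There is no equality, and there are no constants or function symbols. The other connectives are abbreviations. We write $Px$ for $P(x)$, use lower-case letters for nullary predicates, and write $FV(\alpha)$ for the set of free variables.

Let $FV(\beta)\subseteq\{x_1,\ldots,x_n\}$. The *substitution* $\alpha[P:=\beta]$ replaces each atom $P(\bar y)$ of $\alpha$ by $\beta[\bar y/\bar x]$, renaming bound variables as needed. Several predicates may be replaced simultaneously.

**Definition 2 (FOML structure).** An *increasing domain model* consists of a set of worlds, an accessibility relation $\to$, a non-empty local domain $D_w$ for each world $w$, and an interpretation of the predicates over $D_w$ at each $w$. We require $D_w\subseteq D_v$ whenever $w\to v$.

All models are of this kind. At $w$, variables take values in $D_w$, and $\Box$ ranges over the successors of $w$. We write $\alpha\models\beta$ if $\beta$ holds at every world and assignment at which $\alpha$ holds. A *tree model* is a model in which $\to$ is the child relation of a rooted tree.

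**Proposition 3 (Folklore).**

1. Models are two-sorted first-order structures, and truth of a formula at a world is first-order expressible. Hence compactness applies, countable models suffice, and $\models$ is recursively enumerable.
2. Unravelling a model into a tree model preserves truth.
3. Adding *copies* of elements preserves truth. A copy lies in the same local domains as its original and is interchangeable with it in all atoms.
4. $\alpha[P:=\beta]$ holds in a model iff $\alpha$ holds after $P$ is reinterpreted, at every world, as the relation defined there by $\beta$.

### 2.1 Bundled fragments

**Definition 4 (Bundled syntax).** The fragment $\exists\Box+\Box\exists$ is given by
$$\alpha::=\top\mid P(\bar x)\mid\neg\alpha\mid\alpha\land\alpha\mid\Box\alpha\mid\exists x\Box\alpha\mid\Box\exists x\,\alpha .$$

The dual bundles $\forall x\Diamond$ and $\Diamond\forall x$ are thus available. Fragments for other sets of bundles are defined in the same way.

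**Theorem 5 (Joshi and Padmanabha 2025).** Satisfiability for $\exists\Box+\Box\exists$ is decidable.

Our lower bound does not depend on Theorem 5. We use it only in the last sentence of Corollary 14 and in Theorem 17. As we read it, the tableau calculus of that paper accepts an unsatisfiable sentence, so Appendix A gives the example and a short independent proof of Theorem 5.

### 2.2 Interpolation

**Definition 6 (Logic).** A *logic* is a set of FOML formulas that contains all Boolean combinations of atoms and is closed under substituting its members into its members. It is *decidable* if some algorithm decides satisfiability for all inputs that belong to it.

Every logic is closed under the Boolean connectives, and every bundled fragment is a logic.

**Definition 7 (Interpolation).** Let $\alpha\models\beta$ be sentences. An *interpolant* is a sentence $\theta$ with $\alpha\models\theta\models\beta$, all of whose predicates occur in both $\alpha$ and $\beta$. A logic has *Craig interpolation* if it contains an interpolant for every entailment between its sentences.

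## 3 An implication in the $\Box\exists$ fragment

Digraphs are non-empty and may have loops. We write $G\Rightarrow G'$ if there is a homomorphism from $G$ to $G'$. Two vertices are *adjacent* if an arc joins them in at least one direction. A *closed walk of length $n\geq 1$* is a sequence $(a_0,\ldots,a_{n-1})$ in which each $a_j$ is adjacent to $a_{j+1\bmod n}$. The *odd girth* is the least length of an odd closed walk. It is infinite iff the digraph is 2-colourable. Let $C_3$ be the directed triangle.

Following Kripke (1962), we read a binary relation off two unary predicates. For a world $u$, let $G_u$ be the digraph on $D_u$ whose arcs are the pairs satisfying $\Diamond(Px\land Qy)$ at $u$. Call $u$ *full* if it satisfies $\forall x\,Ux$. Consider the sentences
$$\begin{aligned}
\varphi:={}&\Diamond\forall x\Big(Ux\land\bigvee_{i\in\{0,1\}}\Box\big((Px\to p_i)\land(Qx\to\neg p_i)\big)\Big),\\
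\psi:={}&\Box\exists x\,(s\lor\neg Ux)\ \land\bigwedge_{i\in\mathbb Z_3}\Box\exists x\Big(s\to\big(\Diamond(q_i\land Px)\land\Box(q_{i-1}\to Qx)\big)\Big).
\end{aligned}$$
Their shared predicates are $U$, $P$ and $Q$.

**Lemma 8.** Let $r$ be a world of a model.

1. Some interpretation of $p_0,p_1$ makes $\varphi$ true at $r$ iff $G_u$ is 2-colourable for some full successor $u$ of $r$.
2. If $\psi$ holds at $r$, then $C_3\Rightarrow G_u$ for every full successor $u$ of $r$. Conversely, if this condition holds at the root $r$ of a tree model, then some interpretation of $s,q_0,q_1,q_2$ makes $\psi$ true at $r$.

In particular, $\varphi\models\neg\psi$.

*Proof.* (1) Let $u$ witness $\varphi$. Colour each element of $D_u$ by an index $i$ whose disjunct it satisfies. An arc between two elements of colour $i$ would give a successor of $u$ satisfying both $p_i$ and $\neg p_i$.

Conversely, take a 2-colouring of $G_u$. Make $p_i$ true at a successor of $u$ iff some element of $D_u$ of colour $i$ satisfies $P$ there. No element of colour $i$ then satisfies $Q$ at that successor, so every element satisfies the disjunct for its colour.

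(2) At a full successor $u$, the first conjunct forces $s$. Let $d_0,d_1,d_2$ witness the other conjuncts. Some successor of $u$ satisfies $q_i\land Pd_i$, and hence also $Qd_{i+1}$. So each $(d_i,d_{i+1})$ is an arc.

Conversely, make $s$ true exactly at the full successors of $r$. For each such $u$, choose arcs $(d_i,d_{i+1})$ of $G_u$ for $i\in\mathbb Z_3$, and successors $v_i$ witnessing them. Among the successors of $u$, make $q_i$ true only at $v_i$. These choices do not conflict, because different worlds of a tree have disjoint sets of successors. ∎

The interpolant is far from unique. For each odd $n\ge3$, the statement "for some full successor $u$, the digraph $G_u$ has no closed walk of length $n$" is expressible in FOML and is an interpolant. No two of these are equivalent.

**From now until the end of Section 6, $\theta$ is an arbitrary FOML interpolant of $\varphi\models\neg\psi$.** Its truth may depend on much more than the digraphs $G_u$. The next definition extracts the information that we need.

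**Definition 9 (Admitted digraph).** A digraph $G$ is *admitted* if $\theta$ holds at some world $r$ of some model such that $G\Rightarrow G_u$ for every full successor $u$ of $r$.

By Proposition 3(2) and (3), we may take this model to be a tree with root $r$ in which all local domains are infinite.

**Lemma 10.**

1. $C_3$ is not admitted.
2. For some $k$, every finite digraph of odd girth greater than $k$ is admitted.
3. A countable digraph is admitted if all its finite subgraphs are admitted.

*Proof.* (1) Otherwise Lemma 8(2) gives a model of $\theta\land\psi$, since $s$ and the $q_i$ do not occur in $\theta$.

(2) Consider the following first-order statements about a model with two named worlds $r$ and $u$:

- $\theta$ fails at $r$, and $u$ is a full successor of $r$;
- for each odd $n$, the statement that $G_u$ has no closed walk of length $n$.

They are jointly unsatisfiable, by Lemma 8(1) and $\varphi\models\theta$. By compactness, they remain so when $n$ is bounded by some $k$.

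Let $G$ be finite with odd girth greater than $k$. Build a model whose local domains all equal $V(G)$ and in which $U$ holds everywhere. The root $r$ has one successor $u$. For each arc $(a,b)$, give $u$ a successor at which $P=\{a\}$ and $Q=\{b\}$. Then $G_u=G$, so $\theta$ holds at $r$ by the choice of $k$. Hence $G$ is admitted.

(3) For each vertex $a$ of the digraph, add to the first-order language a function $h_a$ from worlds to elements. State that $\theta$ holds at $r$. For each vertex $a$, state that $h_a(u)\in D_u$ for all full successors $u$ of $r$. For each arc $(a,b)$, state that $(h_a(u),h_b(u))$ is an arc of $G_u$ for all such $u$. Finitely many of these statements concern only a finite subgraph, so they are satisfiable. Compactness finishes the proof. ∎

## 4 Encoding tilings with an interpolant

We first turn a binary relation on $\mathbb N$ into a digraph. For each pair of numbers, the digraph contains one part of a fixed pattern if the pair is in the relation, and the remaining part if it is not.

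**Definition 11 (Split digraph).** A *split* of a finite digraph $H$ consists of a partition $V(H)=X\sqcup Y$ with no arc inside $X$, and a set $F$ of arcs that each have one end in $X$ and one in $Y$. For $i,j\in\mathbb N$, put
$$c_{ij}(a)=\begin{cases}(a,i)&\text{if }a\in X,\\(a,j)&\text{if }a\in Y.\end{cases}$$
For $S\subseteq\mathbb N^2$, the digraph $H[S]$ has vertex set $V(H)\times\mathbb N$. Its arcs are the images $c_{ij}(e)$ of the arcs $e$ of $H$ such that either

- $e\in F$ and $(i,j)\in S$, or
- $e\notin F$ and $(i,j)\notin S$.

The next lemma is the main step of the proof.

**Lemma 12.** There is a finite split digraph $H$ such that $H$ is not admitted, but every finite disjoint union of digraphs of the form $H[S]$ is admitted.

*Proof.* By Lemma 10(1) and (2), the odd girths of the finite digraphs that are not admitted have a finite maximum $\ell\ge3$. Fix a finite digraph $K$ of odd girth $\ell$ that is not admitted.

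For a homomorphism $\pi$ from a digraph $G$ to $K$, let $Z(G,\pi)\subseteq V(K)^\ell$ be the set of images of the closed walks of length $\ell$ in $G$. Among the pairs $(G,\pi)$ with $G$ finite and not admitted, choose $(H,\pi)$ with $|Z(H,\pi)|$ least. Such pairs exist, for example $(K,\mathrm{id})$.

Since $H\Rightarrow K$, the odd girth of $H$ is at least $\ell$. By the maximality of $\ell$, it equals $\ell$. So we can pick
$$z=(z_0,\ldots,z_{\ell-1})\in Z(H,\pi).$$
The vertices $z_j$ are distinct, because a repetition would divide $z$ into two shorter closed walks, one of them odd.

Let $X=\pi^{-1}(z_0)$ and $Y=V(H)\setminus X$. Let $F$ consist of the arcs between $X$ and $\pi^{-1}(z_1)$, in either direction. This is a split, since $K$ has no loops.

Let $G$ be a finite subgraph of a disjoint union of digraphs $H[S]$. Projecting to $H$ and then applying $\pi$ gives a homomorphism $\pi'$ from $G$ to $K$, with $Z(G,\pi')\subseteq Z(H,\pi)$. We claim that $z\notin Z(G,\pi')$.

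Suppose a closed walk $(a_0,i_0),\ldots,(a_{\ell-1},i_{\ell-1})$ has image $z$. It lies in a single $H[S]$. We have $a_0\in X$ and $a_1,\ldots,a_{\ell-1}\in Y$. Arcs inside $Y\times\mathbb N$ preserve the second coordinate, so $i_1=\cdots=i_{\ell-1}$. Call this number $j$, and consider the two steps of the walk at $(a_0,i_0)$.

- The arc joining it to $(a_1,j)$ comes from an arc in $F$. Hence $(i_0,j)\in S$.
- The arc joining it to $(a_{\ell-1},j)$ comes from an arc outside $F$, because $z_{\ell-1}\ne z_1$. Hence $(i_0,j)\notin S$.

This contradiction proves the claim. So $|Z(G,\pi')|<|Z(H,\pi)|$, and $G$ is admitted by minimality. By Lemma 10(3), the whole union is admitted. ∎

Fix $H,X,Y,F$ as in Lemma 12. They are finite and depend only on $\theta$, so the reduction need not compute them.

A *tiling system* $\mathcal T=(T,\mathrm{Hor},\mathrm{Ver})$ consists of a finite non-empty set $T$ and two binary relations on it. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that, for all $i,j$,
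$$(\tau(i,j),\tau(i+1,j))\in\mathrm{Hor}\qquad\text{and}\qquad(\tau(i,j),\tau(i,j+1))\in\mathrm{Ver}.$$
Whether a given system has a tiling is $\Pi^0_1$-complete (Berger 1966).

For $t\in T$, $a\in V(H)$ and $m\in\{0,1\}$, take fresh unary predicates $P^m_{t,a}$ and $Q^m_{t,a}$. In the intended model there is one digraph $H[S]$ for each tile, and each element $x$ represents a number $i$. The atom $P^m_{t,a}x$ says that $P$ holds of the vertex $(a,i+m)$ in the digraph for $t$.

For $m,n\in\{0,1\}$, let $\mathsf P(t,a,m,n)$ be the atom $P^m_{t,a}x$ if $a\in X$, and the atom $P^n_{t,a}y$ if $a\in Y$. Define $\mathsf Q(t,a,m,n)$ likewise. For an arc $e=(a,b)$ of $H$, put
$$\mathsf{arc}^{mn}_{t,e}:=\mathsf P(t,a,m,n)\land\mathsf Q(t,b,m,n).$$
The *clauses* of $\mathcal T$ are the following formulas in $x$ and $y$:

- **(C1)** $\bigvee_{t\in T}\mathsf{arc}^{00}_{t,e_t}$, for each family $(e_t)_{t\in T}$ of arcs in $F$;
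- **(C2)** $\mathsf{arc}^{00}_{t,e}\lor\mathsf{arc}^{10}_{t',e'}$, for $(t,t')\notin\mathrm{Hor}$ and arcs $e,e'\notin F$;
- **(C3)** $\mathsf{arc}^{00}_{t,e}\lor\mathsf{arc}^{01}_{t',e'}$, for $(t,t')\notin\mathrm{Ver}$ and arcs $e,e'\notin F$.

Each disjunct asks for just one arc. This matters because the models supplied by Definition 9 may witness every arc at a different world.

Let $\gamma(x)$ be the conjunction of the following $\exists\Box$ formulas:
$$\begin{aligned}
\gamma_1&:=\bigwedge_{t,a}\exists y\Box\big((P^0_{t,a}x\to Py)\land(Q^0_{t,a}x\to Qy)\big),\\
\gamma_2&:=\exists y\Box\bigwedge_{t,a}\big((P^1_{t,a}x\to P^0_{t,a}y)\land(Q^1_{t,a}x\to Q^0_{t,a}y)\big),\\
\gamma_3&:=\bigwedge_{\kappa\text{ a clause}}\forall y\Diamond\kappa .
\end{aligned}$$
Finally, put
$$\theta_{\mathcal T}:=\theta\big[U:=Ux\land(s\to\gamma(x))\big]\ \land\ \Box\exists x\,(s\lor\neg Ux).$$

**Theorem 13.** For every FOML interpolant $\theta$ of $\varphi\models\neg\psi$ and every tiling system $\mathcal T$, the sentence $\theta_{\mathcal T}$ is satisfiable in an increasing domain model iff $\mathcal T$ has a tiling.

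The next two sections prove the two directions.

## 5 Soundness

*Proof of $(\Rightarrow)$ of Theorem 13.* Let $\theta_{\mathcal T}$ hold at $r$ in $\mathcal M$. Obtain $\mathcal M'$ by reinterpreting $U$ as $Ux\land(s\to\gamma(x))$. Then $\theta$ holds at $r$ in $\mathcal M'$, and the two models have the same digraphs $G_u$.

Since $H$ is not admitted, $r$ has a successor $u$ that is full in $\mathcal M'$ and satisfies $H\not\Rightarrow G_u$. This world is also full in $\mathcal M$, so the last conjunct of $\theta_{\mathcal T}$ makes $s$ true there. Hence $\mathcal M,u\models\forall x\,\gamma(x)$.

Choose functions $g_{t,a},f:D_u\to D_u$ that give the witnesses for $\gamma_1$ and $\gamma_2$ respectively. Pick $d_0\in D_u$ and let $d_{i+1}=f(d_i)$. Define $h^t_{ij}:V(H)\to D_u$ by
$$h^t_{ij}(a)=\begin{cases}g_{t,a}(d_i)&\text{if }a\in X,\\ g_{t,a}(d_j)&\text{if }a\in Y.\end{cases}$$
Say that this map *preserves* an arc of $H$ if it sends it to an arc of $G_u$.

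By $\gamma_1$ and $\gamma_2$, at every successor of $u$ the atom $P^m_{t,a}(d_i)$ implies $P(g_{t,a}(d_{i+m}))$. The same holds for $Q$. This gives:

> $(*)$ If $\mathsf{arc}^{mn}_{t,e}$ holds at a successor of $u$ for $x=d_i$ and $y=d_j$, then $h^t_{i+m,j+n}$ preserves $e$.

Call $t$ *present* at $(i,j)$ if $h^t_{ij}$ preserves all arcs in $F$. Call it *excluded* at $(i,j)$ if $h^t_{ij}$ preserves all arcs outside $F$. No tile is both, since $H\not\Rightarrow G_u$.

Some tile is present at each $(i,j)$. Otherwise, choose for every $t$ an arc $e_t\in F$ that $h^t_{ij}$ does not preserve. By $\gamma_3$, the corresponding clause (C1) holds at some successor of $u$ for $x=d_i$ and $y=d_j$. This contradicts $(*)$.

Let $(t,t')\notin\mathrm{Hor}$. Then $t$ is excluded at $(i,j)$ or $t'$ is excluded at $(i+1,j)$. Otherwise, two unpreserved arcs $e,e'\notin F$ give a clause (C2) that contradicts $(*)$ in the same way. The clauses (C3) give the corresponding statement for $\mathrm{Ver}$.

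Choosing a present tile at every position therefore yields a tiling. ∎

## 6 Completeness

*Proof of $(\Leftarrow)$ of Theorem 13.* Let $\tau$ be a tiling, and put $S_t=\tau^{-1}(t)$. By Lemma 12, the disjoint union of the digraphs $H[S_t]$ is admitted. Take a tree model witnessing this, with root $r$ and infinite local domains. For each full successor $u$ of $r$, fix homomorphisms $h_{u,t}$ from $H[S_t]$ to $G_u$, and a surjection $\lambda_u:D_u\to\mathbb N$.

We leave $U$, $P$ and $Q$ unchanged and interpret the remaining predicates. Make $s$ true exactly at the full successors of $r$. At each successor of such a world $u$, and for $d\in D_u$, set
$$P^m_{t,a}(d)\iff P\big(h_{u,t}(a,\lambda_u(d)+m)\big),$$
and likewise for $Q$. This is well defined because the model is a tree. All other atoms over the new predicates are false.

We check that each $d\in D_u$ satisfies $\gamma$ at $u$. Let $i=\lambda_u(d)$.

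- For $\gamma_1$, take $y=h_{u,t}(a,i)$.
- For $\gamma_2$, take any $y$ with $\lambda_u(y)=i+1$.
- For $\gamma_3$, let $y\in D_u$ and $j=\lambda_u(y)$. If $c_{i+m,j+n}(e)$ is an arc of $H[S_t]$, then its image under $h_{u,t}$ is an arc of $G_u$. A successor witnessing that arc satisfies $\mathsf{arc}^{mn}_{t,e}$. Thus $\Diamond\,\mathsf{arc}^{mn}_{t,e}$ holds at $u$ in each of the cases
$$e\in F\text{ and }\tau(i+m,j+n)=t,\qquad\quad e\notin F\text{ and }\tau(i+m,j+n)\ne t.$$
In a clause (C1), the first case applies to the disjunct for $t=\tau(i,j)$. In a clause (C2) or (C3), the second case applies to at least one disjunct, because $\tau$ is a tiling.

So $s\to\gamma(x)$ holds of every element at every world. The substitution in $\theta_{\mathcal T}$ therefore leaves the interpretation of $U$ unchanged, and the first conjunct holds at $r$. The second conjunct holds by the choice of $s$. ∎

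**Corollary 14.** Let $L$ be a logic that contains $\exists\Box+\Box\exists$ and some interpolant of $\varphi\models\neg\psi$. Then satisfiability for $L$ over increasing domain models is $\Pi^0_1$-hard. Hence no decidable logic containing $\exists\Box+\Box\exists$ has Craig interpolation. In particular, this entailment has no interpolant in $\exists\Box+\Box\exists$.

*Proof.* Fix an interpolant $\theta\in L$. Each $\theta_{\mathcal T}$ belongs to $L$ and is computable from $\mathcal T$, so Theorem 13 gives the reduction. The last sentence follows from Theorem 5. ∎

## 7 Decidable extensions with interpolation

Corollary 14 fails if we drop either bundle, and it fails if we weaken Craig interpolation to $\Delta$-interpolation.

### 7.1 One bundle at a time

Let $L_1$ be the logic generated from atoms by the Boolean connectives and the block bundles $\exists\bar x\forall\bar y\Box$. Let $L_2$ be generated in the same way by the block bundles $\Box\exists\bar x$. Tuples may be empty. Then $L_1$ contains $\forall\Box+\exists\Box$, and $L_2$ contains $\Box\exists$.

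**Theorem 15.** Over increasing domain models, $L_1$ and $L_2$ are decidable and have Craig interpolation.

A *cube* is a conjunction of literals, one box formula and finitely many diamond formulas, of the shapes in the table below. We take the displayed bound variables to be distinct from each other and from the free variables, and we take $\bar x$ to be non-empty.

Box formulas can be merged by concatenating their quantifier blocks and conjoining their bodies. So every formula of positive modal depth is effectively equivalent to a disjunction of cubes, with no greater depth and no new predicates or free variables.

Let $V$ consist of $\bar x$ and the free variables of the cube. Write $\alpha[V/\bar y]$ for the conjunction of all instances of $\alpha$ in which $\bar y$ is replaced by a tuple from $V$. Each diamond formula gives rise to the following *tests*.

| | Box formula | Diamond formula | Tests |
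|---|---|---|---|
| $L_1$ | $\exists\bar x\forall\bar y\Box\alpha$ | $\forall\bar z\exists\bar z'\Diamond\beta$ | $\alpha[(V\cup\bar z')/\bar y]\land\beta[\bar t/\bar z]$, for each tuple $\bar t$ from $V$ |
| $L_2$ | $\Box\exists\bar x\,\alpha$ | $\Diamond\forall\bar z\,\beta$ | $\alpha\land\beta[V/\bar z]$ |

The next lemma adapts the tableau steps of Padmanabha, Ramanujam, and Wang (2018) and Liu et al. (2023) to these bundles.

**Lemma 16.** A cube is satisfiable iff it has no complementary literals and all its tests are satisfiable.

*Proof.* In a model of the cube, each test holds at a successor supplied by its diamond formula, once the existential variables are assigned their witnesses.

For the converse we use *gluing*. Suppose we have a non-empty set $D$, tree models with roots $w_i$, and maps $h_i:D\to D_{w_i}$. Add each $d\in D$ to the $i$-th model as a copy of $h_i(d)$. Then place all these models below a new root with local domain $D$. We will have $V\subseteq D$, with each variable denoting itself, so the literals can be made true at the new root.

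For $L_1$, introduce function symbols $\bar f(\bar z)$ for the variables $\bar z'$ of each diamond formula. Let $D$ be the set of terms they generate from $V$. Fix a diamond formula and a tuple $\bar d$ from $D$. Define $\eta:D\to V\cup\bar z'$ to be the identity on $V$, to send $\bar f(\bar d)$ to $\bar z'$, and to send all other terms to one fixed member of $V$.

Then $\eta(\bar d)$ is a tuple from $V$. Take a tree model and an assignment $\sigma$ satisfying the test for $\bar t=\eta(\bar d)$, and use the map $\sigma\circ\eta$. The resulting successor satisfies $\alpha$ for all values of $\bar y$ in $D$. It also satisfies $\beta$ for $\bar z=\bar d$ and $\bar z'=\bar f(\bar d)$. Gluing all these successors satisfies the cube.

For $L_2$, take a tree model and an assignment $\sigma$ for each test. Shrink the local domain of its root to $\sigma(V)$. The test stays true, because an $L_2$ formula quantifies only at worlds below the root. Now $\exists\bar x\,\alpha$ and $\forall\bar z\,\beta$ both hold at this root. Glue these models with $D=V$ and the maps $\sigma$. ∎

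*Proof of Theorem 15.* Tests have smaller modal depth than their cube, so Lemma 16 gives a recursive decision procedure.

For interpolation, suppose $\mu_1\land\mu_2$ is unsatisfiable. A *separator* is a formula $\chi$ of the logic such that $\mu_1\models\chi\models\neg\mu_2$, using only predicates and free variables common to $\mu_1$ and $\mu_2$. We construct one by induction on modal depth.

Separators $\chi_{ij}$ for all pairs of disjuncts combine into $\bigvee_i\bigwedge_j\chi_{ij}$. So we may assume that $\mu_1$ and $\mu_2$ are cubes or, at depth $0$, conjunctions of literals. If complementary literals occur, then $\bot$, $\top$ or one of those literals is a separator.

Otherwise, rename the bound variables apart, and index the parts of the two box formulas by $1$ and $2$. By Lemma 16, the merged cube has an unsatisfiable test. We may assume that its diamond formula belongs to $\mu_2$, since in the other case we swap the cubes and negate the separator.

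Write the test as $A\land B$, where $A$ collects the instances of $\alpha_1$. By induction, $A$ and $B$ have a separator $\chi$. Let $\bar a$ list $\bar x_1$ and $FV(\mu_1)\setminus FV(\mu_2)$.

For $L_1$, let $\bar b$ list $\bar x_2$, $\bar z'$ and $FV(\mu_2)\setminus FV(\mu_1)$. We claim that $\exists\bar a\forall\bar b\Box\chi$ is a separator. It follows from $\mu_1$, because witnesses for $\bar x_1$ make $\Box A$ true for all values of $\bar b$. Suppose it holds together with $\mu_2$. Choose witnesses first for $\bar a$ and then for $\bar x_2$. This fixes the values of the tuple $\bar t$ of the test. The diamond formula now supplies values for $\bar z'$ and a successor satisfying $B$. That successor also satisfies $\chi$, a contradiction.

For $L_2$, take $\Box\exists\bar a\,\chi$. Its free variables are common to both cubes, because $FV(\chi)\subseteq FV(\alpha_1)$. It follows from $\mu_1$. Suppose it holds together with $\mu_2$. At the successor supplied by the diamond formula, choose witnesses for $\bar a$ and $\bar x_2$. Again both $\chi$ and $B$ hold there, a contradiction. ∎

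### 7.2 $\Delta$-interpolation

Call an entailment $\alpha\models\beta$ between sentences *tight* if, in every tree model, the non-shared predicates can be reinterpreted so that $\alpha$ or $\neg\beta$ holds at the root. Its interpolant is then unique up to equivalence. A logic has *$\Delta$-interpolation* if it contains an interpolant for every tight entailment between its sentences.

The following construction is a modal version of the $\Delta$-closure from abstract model theory (Makowsky, Shelah, and Stavi 1976). We do not claim that membership in the resulting logic is decidable.

**Theorem 17.** Over increasing domain models, some logic containing $\exists\Box+\Box\exists$ has $\Delta$-interpolation and is decidable in the sense of Definition 6.

*Proof.* Write $\alpha'\rhd\alpha$ if both of the following hold:

- $\alpha'\models\alpha$;
- in every tree model, the predicates not occurring in $\alpha$ can be reinterpreted so that $\alpha\to\alpha'$ holds at the root under all assignments.

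The extra predicates of $\alpha'$ can always be renamed to fresh ones, and we do so tacitly. The relation $\rhd$ is then transitive. It is preserved by replacement of variables, by $\land$ and $\lor$, and by both quantifiers. It is also preserved by $\Box$ and $\Diamond$, because the subtrees below the root can be treated independently.

Call $\alpha$ *projective* if $\alpha'\rhd\alpha$ for some $\alpha'$ in $\exists\Box+\Box\exists$. By the preceding paragraph, projective formulas are closed under replacement of variables, $\land$, $\lor$, the modalities, the two bundles and their duals. Let $L_\Delta$ consist of the formulas $\alpha$ such that both $\alpha$ and $\neg\alpha$ are projective. It contains $\exists\Box+\Box\exists$.

*Substitution.* Let $\alpha\in L_\Delta$, and let $*$ substitute members of $L_\Delta$ for predicates of $\alpha$. Choose $\alpha'\rhd\alpha$ in $\exists\Box+\Box\exists$, in negation normal form. Proposition 3(4) gives $(\alpha')^*\rhd\alpha^*$. The formula $(\alpha')^*$ is projective by the closure properties above, so $\alpha^*$ is projective. The same argument applies to $\neg\alpha$. Hence $L_\Delta$ is a logic.

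*Interpolation.* Let $\alpha\models\beta$ be tight, with $\alpha,\beta\in L_\Delta$. Since FOML has Craig interpolation over increasing domains (Gabbay 1972), there is an FOML interpolant $\chi$. Tightness gives $\alpha\rhd\chi$ and $\neg\beta\rhd\neg\chi$. So $\chi\in L_\Delta$.

*Decidability.* A member of $L_\Delta$ is satisfiable iff it follows from some satisfiable formula of $\exists\Box+\Box\exists$. This condition is recursively enumerable, by Theorem 5 and Proposition 3(1). So is unsatisfiability. Running the two searches in parallel decides satisfiability. ∎

## 8 Conclusion

Within substitution-closed fragments of FOML, the decidability of $\exists\Box+\Box\exists$ extends as far as $\Delta$-interpolation, but not to Craig interpolation. The two bundles play different roles in the proof. The bundle $\Box\exists$ creates the need for a new formula, which can be chosen inside the decidable logic $L_2$. The bundle $\exists\Box$ then encodes tilings, whichever formula was chosen.

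Two questions remain. First, Lemma 10 uses compactness, so our argument does not exclude a decidable extension with interpolation outside FOML, for instance one that can express 2-colourability. Second, we have not determined whether $\forall\Box+\Box\forall+\Box\exists$, or any of its three two-bundle subfragments, has a decidable extension with Craig interpolation. Our reduction uses both $\exists y\Box$ and $\forall y\Diamond$ directly under a universal quantifier, and these fragments provide neither.

## Appendix A: A proof of Theorem 5

The sentence
$$\Diamond\forall x\Big(\Diamond A_0x\land\exists y\Box\big(\neg A_5x\land\textstyle\bigwedge_{i<5}(A_ix\to A_{i+1}y)\big)\Big)$$
is unsatisfiable, as a chain of five witnesses shows. In the calculus of Joshi and Padmanabha (2025), all nodes of its Skolem forest carry the same label. The forest may therefore stop after two witnesses, which leaves an open tableau.

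We instead derive their theorem from the decidability of the monadic second-order (MSO) theory of the full tree over a finite alphabet (Rabin 1969).

*Proof of Theorem 5.* Work in negation normal form, and treat plain modalities as bundles with a dummy variable. Words over a finite alphabet $\Sigma$ serve as free variables.

A *template* is a formula of the fragment whose free arguments are terms $z\nu$ or $z_j\nu$. Here $\nu\in\Sigma^*$ is fixed, $z$ ranges over words, and $z_1,\ldots,z_k$ are word parameters. Fix templates $\alpha_0,\ldots,\alpha_n$, where $z$ occurs in $\alpha_0$ only without a suffix. Given parameter values in $\Sigma^*$ and sets $X_1,\ldots,X_n\subseteq\Sigma^*$, put
$$\Gamma=\{\forall z\,\alpha_0(z)\}\cup\{\alpha_i(d): 1\le i\le n,\ d\in X_i\}.$$
We show, by induction on modal depth, that satisfiability of $\Gamma$ is effectively MSO-definable in the parameters and the sets $X_i$.

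Each $\alpha_i$ is a positive Boolean combination of *components*, which are literals or formulas beginning with a bundle. For each occurrence $c$ of a component $\exists y\Box\delta_c$ or $\Box\exists y\,\delta_c$, take a new letter $f_c$. Let $\Sigma_1$ extend $\Sigma$ by the letters for components of the first kind, and put $X_0=\Sigma_1^*$.

We claim that $\Gamma$ is satisfiable iff there are sets $Y_c\subseteq X_i$, one for each component $c$ of each $\alpha_i$, such that:

1. For each $d\in X_i$, the components $c$ with $d\in Y_c$ propositionally imply $\alpha_i$.
2. No two literals $c(d)$ with $d\in Y_c$ are complementary.
3. Let $B$ be the set of all $\delta_c(d,df_c)$, where $c$ is a box component and $d\in Y_c$.
   - For $c=\forall y\Diamond\delta$, $d\in Y_c$ and $e\in\Sigma_1^*$, the set $B\cup\{\delta(d,e)\}$ is satisfiable.
   - For $c=\Diamond\forall y\,\delta$ and $d\in Y_c$, the set $B\cup\{\forall y\,\delta(d,y)\}$ is satisfiable.

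Suppose $\Gamma$ has a model. Extend its assignment from $\Sigma^*$ to $\Sigma_1^*$ by induction on word length. If $c$ is an $\exists\Box$ component of $\alpha_i$, $d\in X_i$ and $c(d)$ is true, let $df_c$ denote a witness. Assign the other new words arbitrarily. Let each $Y_c$ consist of the $d\in X_i$ for which $c(d)$ is true. Conditions 1 and 2 follow. For condition 3, move to the successor supplied by the diamond component, and there assign witnesses to the words $df_c$ of the $\Box\exists$ components.

Conversely, glue models of the sets in condition 3 below a root with local domain $\Sigma_1^*$, as in Lemma 16, using their assignments as the maps. Make the literals in condition 2 true at the root. Then every $c(d)$ with $d\in Y_c$ holds there, and condition 1 gives $\Gamma$. This proves the claim.

Conditions 1 and 2 are MSO-expressible. The sets in condition 3 have the same form as $\Gamma$, with a larger alphabet, at most two further parameters and smaller modal depth. So the induction hypothesis applies to them. The whole recursion uses finitely many letters.

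A single formula is a special case of $\Gamma$ with $\alpha_0=\top$. Its satisfiability is therefore expressed by a computable MSO sentence, which Rabin's theorem decides. ∎
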